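# Nonholonomic Parking Without a Model: Global Prescribed-Time Stabilization of All Smooth Bracket-Generating Driftless Systems on $\mathbb R^n$ by One Memoryless Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one smooth feedback $u=k(t,x)$ on $[0,T)\times\mathbb R^n$ that parks every smooth driftless system with $n$ states and $m$ inputs satisfying the Lie algebra rank condition. From every initial condition, the state and the input tend to zero at the prescribed time $T$, and the stability estimate is the same for all plants. The feedback has no internal state and uses no knowledge of the vector fields, their size, or the degree of nonholonomy. If unbounded inputs are allowed, it suffices to measure one unknown smooth proper function $V\ge0$ that, above its minimum, has a nonzero derivative along some Lie bracket of the input fields. This output then tends to its minimum at time $T$, despite any locally bounded drift along which $V$ grows at most linearly. For driftless plants under arbitrarily low saturation, we obtain global asymptotic convergence by output feedback and global finite-time parking by state feedback. The results are existence theorems: they use very high frequencies and exact measurements.

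## I. Introduction

Brockett's condition [1] excludes continuous time-invariant stabilizers for nonholonomic vehicles. For the unicycle, Todorovski, Kim, Astolfi, and Krstić [2] avoid this obstruction with strict control Lyapunov functions (CLFs) in polar coordinates. Kim, Todorovski, and Krstić [3] then use the absence of drift to obtain infinite gain margins and operation under arbitrarily low saturation. They also give adaptive, prescribed-time, and safe designs. Each design relies on the unicycle model, and [3] notes that other vehicles first require CLFs of their own.

This raises the question of how much of the model a driftless vehicle needs in order to park globally. We show that, if the feedback may depend on time, it needs none. Not only the two input coefficients of [3], but the entire input vector fields may be unknown.

### A. Related works

*a) Model-based stabilization.* Coron [4] proved that each driftless system satisfying the rank condition has a smooth time-periodic global stabilizer, and later obtained local finite-time stabilizers [5]. These feedbacks depend on the plant. So do the recent oscillatory designs for arbitrary degree of nonholonomy [6] and the polar designs for cars, spatial vehicles, and trailers [7]–[9].

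*b) Robustness and adaptation.* Periodically updated open-loop controls give exponential convergence under small errors in a nominal model [10], [11]. Adaptive polar designs handle unknown positive input coefficients [3] or an unknown hitch length [12]. Universal controllers in the tradition of Nussbaum [13] and Mårtensson [14] use an internal state to search for a stabilizer, and their transients depend on the plant.

*c) Extremum seeking.* Lie bracket averaging produces the descent direction $-(L_gV)g$ from values of $V$ [15]. This gives semiglobal practical stabilization under unknown control directions [16]. Suttner [17], whose setting is closest to ours, also obtains local exponential stability and, for a nonholonomic example, descent along brackets. In these results the frequency must be large enough for the given plant. The nonholonomic scheme in [18] has a model-based inner loop.

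*d) Prescribed-time control.* Gains that grow without bound at a terminal time were introduced for nonlinear regulation in [19] and applied to extremum seeking in [20]. For the known unicycle, [3] obtains inputs that vanish at the terminal time.

To our knowledge, no earlier memoryless feedback is globally stabilizing, even asymptotically, for the whole bracket-generating class.

### B. Contributions and Organization

*a) Descent for any degree of nonholonomy.* In Section III we construct, from values of $V$ alone, a descent direction wherever some bracket of the unknown fields changes $V$.

*b) Global regulation without tuning.* Simply raising the frequency over time does not give a global result. A mistuned controller may push the state into a region that requires a still higher frequency. In Section IV we let the feedback act only in a thin window of output values that moves downward. This limits the harm on every plant and yields prescribed-time regulation under unknown drift, with no bound on the input.

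*c) Vanishing inputs.* In Section V we use the full state to make the inputs of driftless plants bounded and convergent to zero. One coordinate of the plant holds the information that the controller cannot store.

*d) Safety.* Section VI treats a known connected free space, from almost every initial state. If that space is diffeomorphic to $\mathbb R^n$, every initial state is covered.

## II. Unknown Nonholonomic Plants

On a smooth manifold $M$, consider

$$\dot x=f(t,x)+\sum_{i=1}^m u_i\,g_i(t,x),\qquad y=V(x).\tag{1}$$

The $g_i$ are smooth on $[0,T]\times M$. The drift $f$ is measurable in $t$, and locally bounded and locally Lipschitz in $x$, uniformly in $t\in[0,T]$. The function $V:M\to[0,\infty)$ is smooth and has compact sublevel sets. Its minimum is denoted by $V_*$. We assume throughout that

$$L_fV\le C_0(V+c_0)\tag{2}$$

for some unknown $C_0,c_0\ge0$. By a *driftless plant* we mean the time-invariant special case

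$$\dot x=\sum_{i=1}^m u_i\,g_i(x).\tag{3}$$

*a) Brackets and CLFs.* We write $XV=L_XV$. For a word $J=(j_1,\dots,j_k)$, possibly empty, let

$$L_J=L_{g_{j_1}}\cdots L_{g_{j_k}},\qquad \operatorname{ad}_J=\operatorname{ad}_{g_{j_1}}\cdots\operatorname{ad}_{g_{j_k}},$$

with time frozen. For $I=(J,i)$, let $g_I=\operatorname{ad}_Jg_i$. The *rank condition* means that the $g_I$ span the tangent space at every point.

**Definition 1.** The function $V$ is a *bracket CLF* if, for each $t$ and each $x$ with $V(x)>V_*$, there is a word $I$ with $g_IV(t,x)\ne0$.

Under the rank condition on $\mathbb R^n$, the function $|x|^2$ is a bracket CLF. By contrast, the $L_gV$ designs of [3] need a nonzero derivative along one of the $g_i$ themselves.

*b) Blocks.* A *block* is a smooth feedback on a compact time interval that vanishes near the endpoints. A *move* is a block with a single nonzero input, $u_i=\beta(t)\varphi(x)$, where $\beta$ does not change sign. For (3), replacing a block $k$ on $[0,1]$ by $\tau^{-1}k(t/\tau,\cdot)$ leaves all paths unchanged, and $-k(1-t,\cdot)$ undoes $k$. We write $B_r$ for the closed ball of radius $r$ about the origin.

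*c) Roadmap.* Table I lists the results. The output feedbacks do not depend on $M$, its dimension, or $V$.

**Table I.** Results of this paper.

| Result | Plant | Measurement | Convergence | Input |
|---|---|---|---|---|
| Theorem 1 | (1), bracket CLF | $y$ | at time $T$ | no bound claimed |
| Theorem 2 | (3), bracket CLF | $y$ | asymptotic | saturated |
| Theorem 3 | (3) on $\mathbb R^n$, rank condition | $x$ | at time $T$ | bounded, tends to $0$ |
| Theorem 4 | (3) on $\mathbb R^n$, rank condition | $x$ | finite time | saturated |

## III. Model-Free Descent

For use in Section V, we allow auxiliary fields $g_{m+1},\dots,g_{m+p}$ whose inputs may not depend on $y$. Words range over $\{1,\dots,m+p\}$. In Section IV, $p=0$.

### A. Brackets that change the output

Let $\mathcal Y=\{g_i+g_l:1\le i\le l\le m\}$, and define

$$W_{J,Y}=\operatorname{ad}_J\big((YV)Y\big),\qquad E_k=\sum_{|J|=k}\sum_{Y\in\mathcal Y}(W_{J,Y}V)^2.$$

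The factor $YV$ may vanish, but the next lemma shows that no direction is lost.

**Lemma 1.** *Let $\xi$ be a covector at $x$. Suppose that $\langle\xi,\operatorname{ad}_Jg_i(x)\rangle\neq0$ and $L_{J'}g_{i'}V(x)\ne0$ for some words $J,J'$ and some $i,i'\le m$. Then $\langle\xi,W_{J'',Y}(x)\rangle\ne0$ for some word $J''$ and some $Y\in\mathcal Y$.*

*Proof.* For $w\in\mathbb R^m$ put $Y_w=\sum_{i\le m}w_ig_i$, and define functions on words by

$$\alpha_w(J)=L_JY_wV(x),\qquad \beta_w(J)=\langle\xi,\operatorname{ad}_JY_w(x)\rangle.$$

Both depend linearly on $w$, and neither vanishes for all $w$. Hence some $w$ makes both nonzero. By the Leibniz rule,

$$\operatorname{ad}_J(\varphi Y)=\sum_{S}(L_{J_S}\varphi)\,\operatorname{ad}_{J_{S^c}}Y,\tag{4}$$

where $S$ ranges over the sets of positions in $J$ and $J_S$ is the corresponding subword. Thus

$$J\mapsto\big\langle\xi,\operatorname{ad}_J\big((Y_wV)Y_w\big)(x)\big\rangle\tag{5}$$

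is the shuffle product of the series $\alpha_w$ and $\beta_w$.

The shuffle algebra of real noncommutative polynomials is isomorphic to a commutative polynomial ring [21], so it has no zero divisors. Applying this to the lowest-degree nonzero homogeneous parts of $\alpha_w$ and $\beta_w$ shows that (5) is nonzero at some word $J''$. For this word, (5) is a nonzero quadratic form in $w$. It is therefore nonzero at one of the vectors $e_i+e_l$, $i\le l$. ∎

If $p=0$ and $\xi=dV(x)$, the first hypothesis implies the second, by expanding the bracket. So for a bracket CLF, some $E_k$ is positive at each point where $V>V_*$.

For an integer $\nu\ge0$ and a number $\Lambda\ge1$, we use the following two conditions:

$$\begin{aligned}|L_JV|&\le\Lambda&&\text{for }1\le|J|\le2\nu+5,\\ |(\partial_t+L_f)L_JV|&\le\Lambda&&\text{for }0\le|J|\le2\nu+4,\end{aligned}\tag{B}$$

$$E_0+\dots+E_\nu\ge1/\Lambda.\tag{N}$$

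Both persist when $\Lambda$ increases. By compactness, a bracket CLF satisfies them for some $(\nu,\Lambda)$ on each set $[0,T]\times\{a\le V\le d\}$ with $a>V_*$.

We call the fields $V^qg_i$ ($i\le m$, $q=0,1,2$) and $g_i$ ($i>m$) the *generators*.

**Lemma 2.** *Given $\nu$, $\Lambda$, and $\eta>0$, there is a linear combination $X$ of brackets of the generators, of length at most $2\nu+4$, such that*

$$XV\ge E_0+\dots+E_\nu-\eta\tag{6}$$

*wherever (B) holds. The brackets and their constant coefficients depend only on $m,p,\nu,\Lambda,\eta$.*

*Proof.* **Step 1: Two identities.** As in [15], $[Y,VY]=(YV)Y$. Hence $W_{J,Y}$ is a combination of brackets of length $|J|+2$.

For any field $W$, put $Z=[W,Y]$ and $P(\varphi,\psi)=[[W,\varphi Y],\psi Y]$. Expanding gives

$$P(\varphi,\psi)=\big((W\varphi)(Y\psi)-\psi\,YW\varphi+\varphi\,Z\psi\big)Y-\psi(Y\varphi)Z+\varphi\psi[Z,Y].$$

Substituting and cancelling, we obtain

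$$P(V^2,1)-2P(V,V)+P(1,V^2)=-4(WV)(YV)Y.\tag{7}$$

Cancellations of this kind are familiar from the study of ideals in Lie algebras of derivations [22]. By (7), the field

$$X_k=\sum_{|J|=k}\sum_{Y\in\mathcal Y}\operatorname{ad}_J\big((W_{J,Y}V)(YV)Y\big)$$

is a plant-independent combination of brackets of length $2k+4$.

**Step 2: Choice of weights.** Apply (4) with the function $W_{J,Y}V$ and the field $(YV)Y$. The terms with $S=\emptyset$ contribute $E_k$ to $X_kV$. Every other term is some $W_{J',Y}V$ with $|J'|<k$, multiplied by a factor bounded through (B). Hence $X_0V=E_0$, and with $E_{<k}=E_0+\dots+E_{k-1}$,

$$X_kV\ge E_k-C\sqrt{E_{<k}}\ge E_k-\frac\eta2-\frac{C^2}{2\eta}E_{<k}.$$

Put $A=1+C^2/(2\eta)$. By induction, some combination $X'$ of $X_0,\dots,X_{k-1}$ satisfies $X'V\ge E_{<k}-\eta/(2A)$. Then $(X_k+AX')V\ge E_0+\dots+E_k-\eta$. The case $k=\nu$ is (6). ∎

### B. Descent blocks

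**Lemma 3.** *Given $m,p,\nu,\Lambda$ and levels $0<a<b<c<d$, there are $\tau>0$, a cutoff $\zeta\in C_c^\infty((a,d))$, and a finite list of moves of the forms*

$$u_i=\beta(t)\zeta(y)y^q\quad(i\le m,\ q\le2),\qquad u_i=\beta(t)\quad(i>m),$$

*with specified values of $\int\beta$, that have the following property. Suppose that the list is executed within time $\tau$, that (B) holds on $\{a\le V\le d\}$, and that $y\le c$ initially. Then $y<d$ throughout. If (N) also holds on that set, then $y<b$ at the end.*

*Proof.* Put

$$K=2\nu+4,\qquad \mu=\tfrac14\min\{b-a,d-c\},\qquad \eta=\min\Big\{\frac1{4\Lambda},\frac{\mu}{4\Lambda c+2}\Big\}.$$

Take $X$ from Lemma 2. Choose $0\le\zeta\le1$ with $\zeta=1$ on $[a+\mu,d-\mu]$.

**Step 1: One cycle.** A formal bracket $P$ of length $\ell$ is realized by an iterated commutator of moves along the generators, whose Chen–Fliess series [23] is $1+P+(\text{words longer than }\ell)$. The reversed commutator realizes $-P$. For each term $\kappa P$ of $-X$, run the commutator for $\operatorname{sgn}(\kappa)P$ with amplitudes scaled by $(s|\kappa|)^{1/\ell}$, where $0<s\le1$. We call the concatenation a *cycle*.

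During a cycle, the variation of $y$ inside $[a,d]$ is $O(s^{1/K}+\tau)$. Here and below the constants depend only on the data of the lemma. Make this variation less than $\mu$. A cycle that starts with $y\in[a+2\mu,d-2\mu]$ then stays where $\zeta=1$.

On such a cycle, let $A_l$ denote the generators and $v_l(t)$ their inputs. Each iterated derivative $F$ of $V$ along the generators satisfies

$$\dot F=\sum_lv_lA_lF+(\partial_t+L_f)F.$$

Each such $F$ is a polynomial in $V$ and the $L_JV$. Starting from $F=V$, integrate this identity $\ell+1$ times, expanding only the first sum. By (B), the commutator for $\kappa P$ changes $y$ by

$$s\kappa\,PV+O(s^{1+1/\ell}+\tau).$$

Also, $PV$ varies by $O(s^{1/K}+\tau)$ during the cycle. Summing over the terms of $-X$ gives $\Delta y=-sXV+O(s^{1+1/K}+\tau)$. Choosing first $s$ and then $\tau$ small, we obtain

$$\Delta y\le-s(E_0+\dots+E_\nu-2\eta),\tag{8}$$

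where the right side is evaluated at the start of the cycle.

**Step 2: Repetition.** Run $H=\lceil2\Lambda c/s\rceil$ cycles. A cycle that starts below $a+2\mu$ stays below $a+3\mu<b$. By (8), any other cycle that starts below $d-2\mu$ raises $y$ by at most $2s\eta$. Since $2Hs\eta\le\mu$, induction gives $y\le c+\mu$ at the ends of cycles. Hence $y<d$ throughout.

Under (N), each cycle that starts at or above $a+2\mu$ lowers $y$ by at least $s/(2\Lambda)$. This cannot happen $H$ times in a row. So some cycle starts below $a+2\mu$, and from then on all cycles end below $a+3\mu<b$. ∎

A block designed for a large $\nu$ need not work for a plant whose bounds are known only for a smaller $\nu$. We therefore nest the blocks, so that failures are recoverable and a success is permanent.

**Lemma 4.** *Let $p=0$. Given $j$, $\Lambda$, and $0<a<b<c<d$, there are $\tau>0$ and a finite list of output feedback moves, supported in $a<y<d$, with the following property. Suppose that the list is executed within time $\tau$ and that (B), (N) hold on $\{a\le V\le d\}$ for some $\nu\le j$. If $y\le c$ initially, then $y\le b$ at the end.*

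*Proof.* Choose levels $a=a_0<\dots<a_{2j+2}=b$ and $c=d_0<\dots<d_{2j+2}=d$. For $\nu=0,\dots,j$ in turn, run the list of Lemma 3 with levels $(a_{2\nu},a_{2\nu+1},d_{2\nu+1},d_{2\nu+2})$. Take $\tau$ below all the corresponding time limits, and so small that $\Lambda\tau$ is less than every gap between consecutive levels.

Let $\nu$ be an index for which (B), (N) hold. The earlier lists vanish for $y\ge d_{2\nu}$, and $|L_fV|\le\Lambda$ on $\{a\le V\le d\}$. Hence $y\le d_{2\nu+1}$ when list $\nu$ begins, and $y<a_{2\nu+1}$ when it ends. The later lists vanish for $y\le a_{2\nu+2}$, and the drift cannot raise $y$ to that level within time $\tau$. ∎

## IV. Global Regulation by Scalar Output Feedback

### A. Downward sweeps

Fix $\varepsilon>0$ and numbers $\lambda_j\in(1,2]$ with $\prod_{j\ge1}\lambda_j^3\le1+\varepsilon$. In particular, $\lambda_j\to1$.

*Sweep $j$* has one step for each integer $i$ with $4^{-j}<\lambda_j^i\le j$. The steps are run back to back, in decreasing order of $i$. Step $i$ is the list of Lemma 4 with

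$$\Lambda=j4^j,\qquad(a,b,c,d)=(\lambda_j^{i-2},\lambda_j^{i-1},\lambda_j^{i},\lambda_j^{i+1}),$$

executed within its time limit. For a driftless plant the time limit is irrelevant. Sweep $j$ vanishes for $y\le4^{-j-1}$.

**Lemma 5.** *(i) For every plant (1) satisfying (2), and all times $s\le t$ in sweep $j$,*

$$y(t)+c_0\le\lambda_j^3e^{C_0(t-s)}\big(y(s)+c_0\big).$$

*(ii) Let $4^{-j}\le\delta<R\le j/2$. Suppose that $y\le R$ during sweep $j$, and that (B), (N) hold on $\{\delta\lambda_j^{-2}\le V\le4R\}$ with $\Lambda=j4^j$ and some $\nu\le j$. Then $y\le\delta$ at the end of the last step with $\lambda_j^i>\delta$.*

*Proof.* (i) If $u=0$ on $[s,t]$, use (2). Otherwise, let $s'$ be the infimum of the times in $[s,t]$ at which $u\ne0$.

Suppose that $u(t')\ne0$ during step $i$. Then $y(t')>\lambda_j^{i-2}$. The rest of the sweep vanishes for $y\ge\lambda_j^{i+1}$, hence for $y\ge\lambda_j^3y(t')$. Letting $t'\to s'$, we see that after $s'$ the feedback vanishes for $y>\lambda_j^3y(s')$. Above this level only the drift acts, so

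$$y(t)+c_0\le\big(\lambda_j^3y(s')+c_0\big)e^{C_0(t-s')}.$$

Combining this with (2) on $[s,s']$ proves (i).

(ii) Start with the least $i$ such that $\lambda_j^i\ge R$. This step belongs to the sweep, and its window lies below $4R$. All steps with $\lambda_j^i>\delta$ have windows above $\delta\lambda_j^{-2}$. By Lemma 4, each of them, from this first one on, takes $y\le\lambda_j^i$ to $y\le\lambda_j^{i-1}$. For the last one, $\lambda_j^{i-1}\le\delta$. ∎

### B. Prescribed-time regulation

**Theorem 1 (Universal output feedback).** *For every $m$, $T>0$, and $\varepsilon>0$, there is a smooth map $k:[0,T)\times\mathbb R\to\mathbb R^m$ such that the following holds for every plant (1) satisfying (2), in closed loop with $u=k(t,y)$.*

1. *The solution from any $t_0\in[0,T)$ and any initial state exists on $[t_0,T)$, and for $t_0\le s\le t<T$,*
$$y(t)+c_0\le(1+\varepsilon)e^{C_0(t-s)}\big(y(s)+c_0\big).\tag{9}$$
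*In particular, $y(t)\le(1+\varepsilon)y(s)$ when $f=0$.*
2. *If $V$ is a bracket CLF, then $y(t)\to V_*$ as $t\to T$. For each $t_0$, the convergence is uniform on compact sets of initial states.*

*Proof.* **Step 1: Boundedness.** Let $t_j=T(1-1/j)$. Run sweep $j$ inside $[t_j,t_{j+1}]$, and set $k=0$ at all other times. Lemma 5(i) and (2) give

$$y(t)+c_0\le\Big(\prod_{l\ge j}\lambda_l^3\Big)e^{C_0(t-s)}\big(y(s)+c_0\big),\qquad t_j\le s\le t.\tag{10}$$

This proves (9). Since $V$ has compact sublevel sets, solutions exist on $[t_0,T)$.

**Step 2: Convergence.** Fix $\delta>\delta_0>V_*$. By (9), there is $R>\delta$ that bounds $y$ on $[t_0,T)$ for all initial states in a given compact set. Conditions (B), (N) hold on $\{\delta_0\le V\le4R\}$ for some fixed $(\nu,\Lambda)$.

Hence Lemma 5(ii) applies for all large $j$, and $y\le\delta$ at some time in sweep $j$. By (10), for $t\ge t_{j+1}$,

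$$y(t)+c_0\le\Big(\prod_{l\ge j}\lambda_l^3\Big)e^{C_0(T-t_j)}(\delta+c_0).$$

The right side tends to $\delta+c_0$ as $j\to\infty$. Since $\delta>V_*$ was arbitrary, the claim follows. ∎

The drift need not vanish at the target or lie in the span of the inputs. Since $V_*\ge0$ is unknown, Theorem 1 is also a global, exact extremum seeking result.

### C. Arbitrarily low saturation

**Theorem 2.** *For every $m$, $\varepsilon>0$, and $\bar u>0$, there is a smooth map $k:[0,\infty)\times\mathbb R\to\mathbb R^m$ with $|k|\le\bar u$ and the following property. For every driftless plant (3) with a bracket CLF as output, all closed-loop solutions exist for all future time, satisfy $y(t)\le(1+\varepsilon)y(s)$ for $s\le t$, and have $y(t)\to V_*$ as $t\to\infty$.*

*Proof.* Each sweep is a bounded function of $(t,y)$. Slow it down until it is bounded by $\bar u$ and lasts at least one time unit, and concatenate the sweeps. The paths are those of Theorem 1 with $C_0=c_0=0$. ∎

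With $V=|x|^2$, Theorem 2 is a plant-independent, aperiodic counterpart of Coron's theorem [4]. The origin is uniformly stable and globally attractive. We do not claim that the attraction is uniform in the initial time.

## V. Prescribed-Time Parking with Vanishing Inputs

We have no useful bound on the control effort of a sweep. To obtain bounded inputs, we add inexpensive blocks near the target. They eventually keep the state below the windows of all later sweeps. In this section the plant is (3) on $\mathbb R^n$, the state is measured, and $V=|x|^2$.

### A. A coordinate as a register

A displacement of order $r$ along a bracket of length $\ell$ is produced by a maneuver of size $r^{1/\ell}$. Its amplitude must depend on the initial state and stay almost constant during the maneuver. We store this amplitude in one coordinate and hold it with a periodic switching function, a device borrowed from sliding mode control [24].

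Consider plants with

$$\|g_l\|_{C^{N+1}(B_1)}\le\Lambda,\qquad l=1,\dots,m.\tag{11}$$

Fix an index $i$ and a linear function $h\in\{\pm x_1,\dots,\pm x_n\}$. Where $g_ih\ne0$, define

$$\hat g_i=\frac{g_i}{g_ih},\qquad\hat g_l=g_l-(g_lh)\hat g_i\quad(l\ne i).$$

Then $\hat g_ih=1$, and $\hat g_Ih=0$ for every nonempty word $I\ne(i)$. The two families generate the same module, so their brackets of length at most $N$ span the same space.

Let $\chi(\sigma)=e^{-1/(\sigma-4)}$ for $\sigma>4$, and $\chi(\sigma)=0$ otherwise.

**Lemma 6.** *Fix $N,\Lambda,i,h$, numbers $D,\gamma>0$ and $s\in\mathbb R$, and a word $I\ne(i)$ of length $1\le\ell\le N$. For all small $r>0$ there is a block on $[0,1]$ with the following properties. It is bounded by $Cr^{1/N}$, is supported in $B_{Cr^{1/N}}$, and vanishes on $\{h\le3r\}$. Whenever (11) holds, $h(g_i(0))\ge\gamma$, and $|x(0)|\le Dr$,*

$$x(1)=x(0)+r\,s\,\chi\big(h(x(0))/r\big)\,\hat g_I(0)+O(r^{1+1/N}).\tag{12}$$

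*The block does not depend on the plant. The constants depend on neither the plant nor $r$.*

*Proof.* **Step 1: The feedback.** Choose $v\in C_c^\infty((0,1);\mathbb R^m)$ that first moves forward in channel $i$, then runs the commutator for $\operatorname{sgn}(s)$ times the bracket $I$, and then undoes the first move. If the first move is long enough, $w(t)=\int_0^tv_i$ is nonnegative. Conjugation by the first move does not change the leading bracket of the Chen–Fliess series.

Put

$$A(\sigma)=\big(r|s|\,\chi(\sigma/r)\big)^{1/\ell}.$$

This function is smooth and nondecreasing, with $A=O(r^{1/\ell})$ and $A'=O(1/r)$. Let $S(t,\cdot)$ be the inverse of $\sigma\mapsto\sigma+w(t)A(\sigma)$.

Take smooth cutoffs with values in $[0,1]$: $\vartheta\in C_c^\infty((0,1))$ equal to $1$ on the support of $v$, and $\psi$ equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. With $\sigma=S(t,h(x))$, define

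$$u_l=v_l(t)A(\sigma)\quad(l\ne i),\qquad u_i=C_1r^{1/\ell}\vartheta(t)\,\psi(h/r)\sin(\sigma/r^3).\tag{13}$$

The constant $C_1$ is fixed in Step 2. Since $|u|=O(r^{1/\ell})$, solutions from $B_{Dr}$ remain in a ball of radius $C_2r^{1/\ell}$. For small $r$, we have $g_ih\ge\gamma/2$ there. Multiply (13) by a cutoff that equals $1$ on this ball and is supported in its double.

**Step 2: The register is held.** Differentiating $h=\sigma+wA(\sigma)$ gives

$$\big(1+wA'(\sigma)\big)\dot\sigma=u_i\,g_ih+A(\sigma)\Big(\sum_{l\ne i}v_l\,g_lh-v_i\Big).$$

The last term vanishes unless $t$ is in the support of $v$ and $\sigma>4r$. In that case $h\ge\sigma>4r$, so $\vartheta\psi=1$. The term is therefore always bounded by $Cr^{1/\ell}\vartheta\psi$, with $C$ independent of $C_1$.

Take $C_1\ge4C/\gamma$. Then $\dot\sigma\ge0$ where $\sin(\sigma/r^3)\ge\frac12$, and $\dot\sigma\le0$ where $\sin(\sigma/r^3)\le-\frac12$. So $\sigma$ cannot cross an interval of the first kind downward, or one of the second kind upward. Hence

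$$|\sigma(t)-\sigma(0)|\le4\pi r^3,\qquad\sigma(0)=h(x(0)).$$

**Step 3: The displacement.** Let $A_0=A(\sigma(0))$ and $e(t)=h(x(t))-h(x(0))-w(t)A_0$. By Step 2, both $A(\sigma)-A_0$ and $e$ are $O(r^2)$. The closed loop can be written as

$$\dot x=\dot h\,\hat g_i+\sum_{l\ne i}u_l\hat g_l=A_0\sum_lv_l\hat g_l+\dot e\,\hat g_i+O(r^2).$$

Since $\dot x$ is bounded, integration by parts gives $\int_0^t\dot e\,\hat g_i(x)=O(r^2)$. By Gronwall's inequality, $x$ is within $O(r^2)$ of the solution of $\dot z=A_0\sum_lv_l\hat g_l(z)$ with $z(0)=x(0)$. This solution ends at

$$x(0)+\operatorname{sgn}(s)A_0^\ell\,\hat g_I(x(0))+O(r^{1+1/\ell}),$$

which gives (12). ∎

### B. Contraction with small inputs

We use the following quantitative rank condition at the origin:

$$\sum_{|I|\le N}\langle\xi,g_I(0)\rangle^2\ge|\xi|^2/\Lambda\qquad\text{for all }\xi\in\mathbb R^n.\tag{14}$$

**Lemma 7.** *Fix $N,\Lambda$ and radii $0<a<b<c<d\le2$. For all small $r>0$ there is a plant-independent block on $[0,1]$ that is bounded by $Cr^{1/N}$, is supported in $B_{Cr^{1/N}}$, and vanishes on $B_{ar}$. For every plant satisfying (11), it maps $B_{cr}$ into $B_{dr}$. If (14) also holds, it maps $B_{cr}$ into $B_{br}$.*

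*Proof.* **Step 1: A limit plant.** Let $\Theta$ be the closure of the set of $N$-jets at $0$ of plants satisfying (11), and let $\Theta'\subset\Theta$ be defined by (14). Both sets are compact. If $\Theta'$ is empty, take the zero block.

Write $\bar g_i=g_i(0)$, viewed as a constant field in the variable $z=x/r$. On $\Theta'$ the $\bar g_i$ do not all vanish, since otherwise all brackets would vanish at $0$. By compactness there is $L>0$ such that each jet in $\Theta'$ has a pair $(i,h)$ with $Lh(\bar g_i)\ge7$.

Choose $a<a'<a''<b'<b$ and $c<d'<d$, and put $D=3+L\Lambda$. Let $0\le\varphi\le1$ be smooth and compactly supported, with $\varphi=0$ on $B_a$ and $\varphi=1$ for $a'\le|z|\le D$. Let $\Gamma_i$ be the time-$L$ flow of $\varphi\bar g_i$.

For each triple $(i,h,I)$ with $I\neq(i)$ and $1\le|I|\le N$, define an auxiliary field $Z$ as follows. If $Lh(\bar g_i)>\frac12$, let $Z$ be the pullback by $\Gamma_i$ of $\chi(h(z))\hat g_I(0)$. Otherwise, let $Z=0$.

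When $Lh(\bar g_i)\le1$, we have $h\circ\Gamma_i<4$ on $B_{5/2}$, so $Z=0$ there under either definition. Hence all $z$-derivatives of $Z$ are continuous on $\Theta\times B_2$. The *limit plant* has the input fields $\bar g_i$, these auxiliary fields, and the output $V=|z|^2$.

**Step 2: Nondegeneracy.** Take a jet in $\Theta'$ and a point with $a''\le|z|\le2$. We verify the hypotheses of Lemma 1 for $\xi=dV(z)$. The second holds because $\bar g_i\bar g_iV=2|\bar g_i|^2\neq0$ for some $i$. The first holds if $\langle z,\bar g_i\rangle\ne0$ for some $i$.

Otherwise $z$ is orthogonal to all $\bar g_i$. Choose $(i,h)$ with $Lh(\bar g_i)\ge7$. The segment $z+[0,L]\bar g_i$ lies in $\{a'<|\cdot|<D\}$, so near $z$ the map $\Gamma_i$ is the translation by $L\bar g_i$. Therefore

$$[Z,\bar g_i](z)=-h(\bar g_i)\,\chi'\big(h(z)+Lh(\bar g_i)\big)\,\hat g_I(0).$$

The argument of $\chi'$ is at least $5$, so the scalar factor is nonzero. The $\hat g_I(0)$ with $|I|\le N$ span $\mathbb R^n$, and $\hat g_i(0)$ is orthogonal to $z$. Thus $\langle z,\hat g_I(0)\rangle\ne0$ for some $I\ne(i)$, and the first hypothesis holds.

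By Lemma 1 and compactness, there is one pair $(\nu,\Lambda')$ such that, on $a''\le|z|\le2$, the limit plant satisfies (B) for all jets in $\Theta$ and (N) for all jets in $\Theta'$. Apply Lemma 3 with the squares of $a'',b',c,d'$ as levels. It gives a fixed finite list of moves that keeps solutions from $B_c$ inside $B_{d'}$. For jets in $\Theta'$, these solutions end in $B_{b'}$.

**Step 3: Implementation.** Implement a move $u(t,z)$ along $\bar g_i$ by the feedback $r\,u(t,x/r)$. In the variable $z$ the true fields are $g_i(rz)$. So the end map converges to that of the limit plant as $r\to0$, uniformly on bounded sets and over plants satisfying (11).

Implement the time-$s$ flow of $Z$ in three parts: the move for $\Gamma_i$, the block of Lemma 6 with $\gamma=1/(2L)$, and the reverse of the first move. There are two cases.

- If $Lh(\bar g_i)>\frac12$, then by (12) the end map converges uniformly on $B_2$ to
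$$\Gamma_i^{-1}\circ\big(z\mapsto z+s\chi(h(z))\hat g_I(0)\big)\circ\Gamma_i.$$
This is the time-$s$ flow of $Z$, because $h(\hat g_I(0))=0$.
- If $Lh(\bar g_i)\le\frac12$, then for small $r$ the first move takes $B_{2r}$ into $\{h<3r\}$, where the middle block vanishes. The end map is then exactly the identity on $B_{2r}$, and the flow of $Z$ is the identity on $B_2$.

The limit maps are uniformly Lipschitz on $B_2$, and all intermediate limit points lie in $B_{d'}$ with $d'<2$. Hence the finite composition converges uniformly on $B_c$. Since $b'<b$ and $d'<d$, the mapping claims follow for small $r$. The number of moves is fixed, so the bounds on size and support follow from Lemma 6. ∎

### C. Global parking

**Theorem 3 (Universal prescribed-time parking).** *For every $n$, $m$, $T>0$, and $\varepsilon>0$, there are a smooth map $k:[0,T)\times\mathbb R^n\to\mathbb R^m$ and a function $\alpha\in\mathcal K_\infty$, with $\alpha(\rho)\le(1+\varepsilon)\rho+\varepsilon$, that have the following property. Let (3) be any smooth driftless plant on $\mathbb R^n$ satisfying the rank condition. Then, from every $t_0\in[0,T)$ and every initial state,*

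1. *the closed-loop solution exists on $[t_0,T)$, and $|x(t)|\le\alpha(|x(s)|)$ for $t_0\le s\le t<T$;*
2. *$x(t)\to0$ as $t\to T$;*
3. *the input $u(t)=k(t,x(t))$ is bounded and tends to zero as $t\to T$.*

*Proof.* **Step 1: Blocks for all degrees of nonholonomy.** For an integer $K\ge1$, choose radii

$$\tfrac18=a_1<\dots<a_{K+1}=\tfrac14,\qquad1=d_1<\dots<d_{K+1}=2.$$

For $N=1,\dots,K$, in this order, run the block of Lemma 7 with $\Lambda=K$ and radii $(a_N,a_{N+1},d_N,d_{N+1})$. Compress the concatenation to unit time. For small $r$, it vanishes on $B_{r/8}$, and its size and support radius are at most $C_Kr^{1/K}$.

A given plant satisfies (11) and (14) with some $N=N_0$ and $\Lambda=K$, for all large $K$. The blocks with $N<N_0$ then take $B_r$ into $B_{d_{N_0}r}$. Block $N_0$ takes this ball into $B_{a_{N_0+1}r}$, where all later blocks vanish. So the concatenation maps $B_r$ into $B_{r/4}$.

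Put $r_j=2^{-j}$. Let $K_j\to\infty$ so slowly that, for all $j\ge j_0$, the concatenation $Q_j$ for $(K,r)=(K_j,r_j)$ is defined and $C_{K_j}r_j^{1/K_j}\le j^{-3}$. Increase $j_0$ so that $(1+\varepsilon)j_0^{-3}\le\varepsilon$. None of these choices involves the plant.

Let $t_j=T(1-j_0/j)$ for $j\ge j_0$. Run sweep $j$, with $y=|x|^2$, in the first half of $[t_j,t_{j+1}]$, and run $Q_j$ over the second half. This defines $k$. Since $t_{j+1}-t_j=Tj_0/(j(j+1))$, the rescaled $Q_j$ is bounded by $O(1/j)$.

**Step 2: Stability.** By Lemma 5(i), all sweeps together increase $|x|$ by a factor of at most $1+\varepsilon$. The block $Q_j$ acts only where $r_j/8\le|x|\le j^{-3}$.

Let $\rho=|x(s)|$. If $Q_j$ is the first of these blocks to act after time $s$, then $r_j\le8(1+\varepsilon)\rho$, and all later ones have support in $B_{j^{-3}}$. Consequently,

$$|x(t)|\le(1+\varepsilon)\max\{\rho,\omega(\rho)\},\qquad\omega(\rho)=\max\{j^{-3}:j\ge j_0,\ r_j\le8(1+\varepsilon)\rho\},$$

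with $\omega(0)=0$. The function $\omega$ is nondecreasing, is at most $j_0^{-3}$, and tends to zero with $\rho$. So the right side has a majorant $\alpha$ of the stated form. This proves the first claim.

**Step 3: Capture.** By Step 2, $|x|^2\le R$ on $[t_0,T)$ for some $R>0$. At the origin, Lemma 1 applies to every $\xi\ne0$. Indeed, its first hypothesis is the rank condition, and $g_ig_iV(0)=2|g_i(0)|^2\ne0$ for some $i$. Thus finitely many $W_{J,Y}$ span $\mathbb R^n$ near the origin.

Combining this with Lemma 1 away from the origin, we find $\nu$ and $\kappa>0$ such that

$$E_0+\dots+E_\nu\ge\kappa|x|^2\qquad\text{on }\{V\le4R\}.$$

For large $j$, conditions (B), (N) therefore hold with $\Lambda=j4^j$ on $\{4^{-j-1}\le V\le4R\}$. By Lemma 5(ii) with $\delta=4^{-j}$, sweep $j$ ends with $|x|\le r_j$.

**Step 4: The later sweeps are inactive.** For large $j$, the block $Q_j$ then gives $|x|\le r_j/4=r_{j+1}/2$. Sweep $j+1$ vanishes on this ball, and $Q_{j+1}$ contracts it in turn. By induction, only the blocks $Q_l$ act from then on.

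During $Q_l$ we have $|x|\le\max\{r_l,l^{-3}\}$ and $|u|=O(1/l)$. So the state and the input tend to zero. The input is continuous on $[t_0,T)$ and has a limit at $T$, so it is bounded. ∎

**Theorem 4 (Saturated finite-time parking).** *For every $n$, $m$, and $\bar u>0$, there is a continuous map $k:[0,\infty)\times\mathbb R^n\to\mathbb R^m$ with $|k|\le\bar u$ and the following property. For every smooth driftless plant on $\mathbb R^n$ satisfying the rank condition, solutions are unique in forward time, the origin is uniformly stable, and every solution reaches the origin in finite time and stays there. The settling time depends on the plant and the initial data.*

*Proof.* Stage $j\ge j_0$ begins with sweep $j$, slowed down so that it is bounded by $\bar u$. It continues with all the blocks $Q_l$, $l\ge j$, where $Q_l$ lasts $j/(l(l+1))$. These durations sum to one. The rescaled $Q_l$ is bounded by $2/(jl)$, so $k$ is continuous, and $|k|\le\bar u$ if $j_0$ is large. Solutions are unique within each block and extend continuously to the end of each stage.

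By Step 2 above, each stage obeys the bound $\alpha$. The stages from $j$ on together obey $|x(t)|\le(1+\varepsilon)\max\{|x(s)|,j^{-3}\}$. Hence, for every $j\ge j_0$ and all $s\le t$,

$$|x(t)|\le(1+\varepsilon)\max\{\alpha^{\circ j}(|x(s)|),\,j^{-3}\},$$

where $\alpha^{\circ j}$ is the $j$-fold iterate. This gives boundedness and uniform stability. By Step 3 above, sweep $j$ ends in $B_{r_j}$ for all large $j$. The blocks $Q_l$ of such a stage then bring the state to zero. ∎

*a) The rank condition.* Suppose that an analytic driftless plant can be steered to the origin from every state, in finite time and with bounded inputs. Then $\mathbb R^n$ is a single orbit. By Nagano's theorem [25], the brackets span the tangent spaces of this orbit, so the rank condition holds. Thus Theorem 3 covers every analytic driftless plant that can be parked globally with bounded inputs by any method.

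*b) Features that cannot be removed.* The feedback must depend on time. Otherwise, replacing each $g_i$ by $-g_i$ would reverse the trajectories and turn convergence into instability. In Theorem 3, the function $k$ must also be unbounded, although each input signal is bounded. A bounded $k$ could not park a plant with sufficiently small $g_i$ from a given state by time $T$. For the same reason, the bound on $u(t)$ has to depend on the plant.

## VI. Safe Parking

The class of plants in Theorem 3 is invariant under changes of coordinates. State constraints can therefore be imposed without a safety filter.

**Corollary 1.** *Let the free space $\Omega$ be a connected smooth $n$-manifold without boundary, and let $x_*\in\Omega$. There are an open set $U\ni x_*$ whose complement in $\Omega$ has measure zero, and a smooth feedback on $[0,T)\times U$ depending only on $\Omega,x_*,m,T$, with the following property. For every smooth driftless plant on $\Omega$ satisfying the rank condition, $x_*$ is uniformly stable. Every solution from $U$ stays in a compact subset of $U$ and tends to $x_*$ as $t\to T$, with bounded input tending to zero. If $\Omega$ is diffeomorphic to $\mathbb R^n$, one may take $U=\Omega$.*

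*Proof.* If $\Omega$ is diffeomorphic to $\mathbb R^n$, let $U=\Omega$. Otherwise, give $\Omega$ a complete Riemannian metric, and let $U$ be the complement of the cut locus of $x_*$. The cut locus is closed and has measure zero. The exponential map identifies $U$ with a star-shaped open set, which is diffeomorphic to $\mathbb R^n$.

In both cases there is a diffeomorphism $\Psi:U\to\mathbb R^n$ with $\Psi(x_*)=0$. The transformed plant satisfies the rank condition, so Theorem 3 applies to $u=k(t,\Psi(x))$. ∎

**Example 1 (Miscalibrated unicycle).** On $\mathbb R^3$, consider

$$\dot x_1=b_1v\cos(\theta+\phi),\qquad\dot x_2=b_1v\sin(\theta+\phi),\qquad\dot\theta=b_2\omega+b_3v.$$

Here $b_1,b_2\ne0$ have unknown signs and sizes, $\phi$ is an unknown sideslip angle, and $b_3$ is an unknown steering bias. Since $|\det(g_1,g_2,[g_1,g_2])|=b_1^2b_2^2$, the rank condition holds. One feedback therefore parks all these vehicles at time $T$, with vanishing inputs, from every state in the half-space $\{x_2<\delta\}$ and without leaving it. The clearance $\delta>0$ is arbitrary but fixed in advance.

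The adaptive design in [3] covers $\phi=b_3=0$ and $b_1,b_2>0$, with asymptotic convergence. On the other hand, the nonovershooting design in [3] has two features that ours lacks. For the known model and suitable initial states, it allows zero clearance and uses only forward motion.

## VII. Conclusion

A smooth driftless system on $\mathbb R^n$ that satisfies the rank condition can be parked globally, at a prescribed time and with vanishing inputs, without a model and without controller memory. A thin window of output values moving downward gives a stability bound that is independent of the plant. Two bracket identities supply descent inside the window, and a coordinate used as a register makes the final approach inexpensive. Without the requirement of bounded inputs, a scalar output suffices and an unknown drift satisfying (2) is rejected.

The feedbacks are far more oscillatory than the polar designs of [2], [3], and we claim neither optimality nor robustness to measurement noise. Whether the global result with vanishing inputs can be obtained from the scalar output alone is not settled here.

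## References

[1] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983, pp. 181–191.

[2] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Nonholonomic robot parking by feedback—Part I: Modular strict CLF designs," arXiv:2511.15119.

[3] K. H. Kim, V. Todorovski, and M. Krstić, "Nonholonomic robot parking by feedback—Part II: Nonmodular, inverse optimal, adaptive, prescribed/fixed-time or safe designs," arXiv:2511.15219.

[4] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Systems*, vol. 5, 1992.

[5] J.-M. Coron, "On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law," *SIAM J. Control Optim.*, vol. 33, 1995.

[6] V. Grushkovskaya, M. Hraničková, and A. Zuyev, "Hyperexponential stabilization of nonholonomic systems by oscillating controls," arXiv:2611.15324.

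[7] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Global exponential stabilization of the kinematic bicycle model of a car in polar coordinates," arXiv:2607.26442.

[8] K. H. Kim, V. Todorovski, M. Diagne, and M. Krstić, "Global exponential and inverse optimal stabilization of a 3D nonholonomic vehicle in spherical coordinates," arXiv:2609.24192.

[9] V. Todorovski, Y. Wang, Z. Ren, J. Leung, and M. Krstić, "Global exponential stabilization of the unicycle tractor-trailer in polar coordinates," arXiv:2612.12263.

[10] M. K. Bennani and P. Rouchon, "Robust stabilization of flat and chained systems," in *Proc. European Control Conf.*, 1995, pp. 2642–2646.

[11] P. Morin and C. Samson, "Exponential stabilization of nonlinear driftless systems with robustness to unmodeled dynamics," *ESAIM Control Optim. Calc. Var.*, vol. 4, pp. 1–35, 1999.

[12] "Adaptive control of a unicycle tractor-trailer with unknown hitch length in polar coordinates," arXiv:2612.12266.

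[13] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems Control Lett.*, vol. 3, 1983.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems Control Lett.*, vol. 6, 1985.

[15] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, pp. 1538–1552, 2013.

[16] A. Scheinker and M. Krstić, "Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[17] R. Suttner, "Stabilization of control-affine systems by local approximations of trajectories," arXiv:1805.05991.

[18] V. Grushkovskaya and A. Zuyev, "Extremum seeking approach for nonholonomic systems with multiple time scale dynamics," arXiv:2005.11370.

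[19] Y. Song, Y. Wang, J. Holloway, and M. Krstić, "Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time," *Automatica*, vol. 83, 2017.

[20] C. T. Yilmaz, M. Diagne, and M. Krstić, "Exponential and prescribed-time extremum seeking with unbiased convergence," *Automatica*, 2025.

[21] D. E. Radford, "A natural ring basis for the shuffle algebra and an application to group schemes," *J. Algebra*, vol. 58, 1979.

[22] D. A. Jordan, "On the ideals of a Lie algebra of derivations," *J. London Math. Soc.*, vol. 33, 1986.

[23] M. Fliess, "Fonctionnelles causales non linéaires et indéterminées non commutatives," *Bull. Soc. Math. France*, vol. 109, 1981.

[24] S. Drakunov, "Sliding mode control of the systems with uncertain direction of control vector," in *Proc. IEEE Conf. Decision Control*, 1993.

[25] T. Nagano, "Linear differential systems with singularities and an application to transitive Lie algebras," *J. Math. Soc. Japan*, vol. 18, 1966.
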